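# The Exact Value of Clairvoyance in the Canadian Traveler Problem on Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Canadian Traveler Problem* (CTP), an agent crosses an undirected weighted graph whose edges may be blocked, and it sees an edge only from its endpoints. The *value of clairvoyance* $RV$ is the optimal expected travel cost divided by the expected cost of an agent who sees the whole graph in advance. Zarchy measured this ratio experimentally. We study its worst case when $k$ edges are uncertain and independent.

First, on two-terminal series-parallel graphs the maximum of $RV$ is exactly $R_k=1/a_k$, where $a_0=1$ and $a_k=4\sqrt{1+a_{k-1}}-4-a_{k-1}$. We have $k/2+1\le R_k\le k/2+13/12$, and disjoint paths attain the maximum.

Second, we give tight bounds on arbitrary graphs under three separate restrictions.

- If one sure path and $N$ other paths include a shortest path of every realization, the maximum is $R_N$.
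- If the realized distance is always either within a fixed factor $\gamma$ of the all-open distance or equal to the all-blocked distance, the worst case is $(2\gamma+o(1))k/\ln k$.
- If all uncertain edges are open with the same probability $p\ge A\ln k/k$, for an absolute constant $A$, the worst case is $\Theta(1+k(1-p))$.

Whether $R_k$ bounds the ratio on every graph remains open.

## 1 Introduction

A traveler who lacks information pays for it in distance. Consider a courier who must cross a flooded valley. She has a map and knows how likely each bridge is to be closed, but she learns the state of a bridge only by driving up to it. A complete flood report would spare her every wasted journey. How much could that report be worth?

The CTP [12] is the standard model of this situation. Zarchy [15] studied the value of clairvoyance $RV$ on a small graph, varying the common open probability of the edges and the cost of a default edge. The ratio matters for two reasons. It is the largest factor that remote sensing [4] can save. It is also the error of the expected shortest-path length, which planners use as an optimistic estimate of the optimal cost [5].

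In this work we determine how large $RV$ can be. Competitive analysis gives $RV\le 2k+1$ on all graphs [14] and $RV\le k+1$ on disjoint paths [3]. These are the best earlier bounds we know, and they do not use independence. With correlated edges the ratio can be $k$.

Our main result is that with independent edges the maximum on series-parallel graphs is an explicit number $R_k=k/2+O(1)$. This is exact for every $k$, even though such graphs can have exponentially many routes and the agent pays for every retraced step. On arbitrary graphs we obtain tight bounds under each of the three restrictions in the abstract. With no restriction, we show only that the worst case lies between $R_k$ and $2k+1$.

Section 2 gives definitions and earlier work. Section 3 proves the main result. Section 4 treats arbitrary graphs with few routes or bounded stretch. Section 5 treats a common open probability, which is the setting of Zarchy's experiments. Section 6 summarizes.

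## 2 Background

### 2.1 The Canadian Traveler Problem

An instance consists of an undirected multigraph $G$, a source $s$, a target $t$, weights $w(e)\ge0$, and probabilities $p_e\in[0,1]$. Before the agent starts, each edge is independently *open* with probability $p_e$ and otherwise *blocked*. An outcome of positive probability is a *realization*. The agent pays $w(e)$ for every traversal of an open edge, and it sees the status of an edge on reaching either endpoint. Our policies *read* some of these statuses and ignore the others.

An edge is *sure* if $p_e=1$ and *uncertain* if $0<p_e<1$. The number of uncertain edges is $k$. We assume that some $s$–$t$ path consists of sure edges, and that the shortest such path has length $M>0$. A sure edge $(s,t)$ is called a *default edge*.

A *two-terminal series-parallel graph* has a source and a sink, and is built from single edges by two operations. *Series composition* identifies the sink of one graph with the source of another. *Parallel composition* identifies the two sources and the two sinks. An instance is series-parallel if $G$ is such a graph with source $s$ and sink $t$. Examples are disjoint paths, and a tree rooted at one terminal whose leaves are joined to the other.

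### 2.2 The Value of Clairvoyance

Let $D$ be the length of a shortest open $s$–$t$ path, and let $C^*$ be the optimal expected travel cost. In the notation of [15],
$$AS=\mathbb E[D],\qquad RV=C^*/AS .$$
Throughout, $g(p)=p/(2-p)$. This function increases from $g(0)=0$ to $g(1)=1$. Define
$$a_0=1,\qquad a_k=\min_{0\le p\le1}\big[\,p\,g(p)+(1-p)a_{k-1}\big],\qquad R_k=1/a_k. \tag{1}$$

### 2.3 Related Work

**Complexity.** The stochastic CTP is PSPACE-complete [6]. Polynomial algorithms are known for disjoint paths and for directed acyclic graphs [4, 11]. Our results concern the size of $C^*$, and we make no claims about running time.

**Competitive analysis.** When at most $k$ edges are blocked, Westphal [14] showed that the optimal deterministic ratio is $2k+1$ and that randomized strategies cannot beat $k+1$. Bender and Westphal [3] attained $k+1$ on disjoint paths. The lower bound opens exactly one of several equally long paths. With $k$ such paths and a costly default edge it gives $RV=k$, but the blockages are correlated.

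**Finding certificates.** Allen et al. [1] showed that evaluating a read-once DNF formula on independent bits can cost exponentially more, in expectation, than its cheapest certificate. Angel et al. [2] proved lower bounds on the number of probes needed for local routing in percolated graphs. Neither paper determines the worst case of $RV$.

**Borrowed ideas.** Exact constants given by a recursion are familiar from the prophet inequalities of Hill and Kertz [8]. The clock in Section 3 adapts Weitzman's reservation prices [13] and their amortized analysis [9]. Section 4.1 tries the cheapest route and recurses, as in [1]. Section 5 uses the backtracking strategy of [14], the counting argument of [2, Lemma 5], and the second-moment method on trees [10].

We also use Harris's inequality [7]: two nonincreasing functions of independent Bernoulli variables have nonnegative covariance.

## 3 Series-Parallel Graphs

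**Theorem 3.1.** *For every $k\ge0$, the maximum of $RV$ over series-parallel instances with $k$ independent uncertain edges is $R_k$. It is attained on disjoint paths.*

**Proof outline.** For the lower bound, we price each of $k$ paths so that trying it exactly breaks even against the default edge. For the upper bound, we build a policy driven by an imaginary clock. If it reaches $t$ at clock time $T$, its expected cost is at most $\mathbb E[T]$. We then show that each unit of clock time before $T$ accounts, in expectation, for at least $a_k$ units of the shortest open path. Hence $AS\ge a_k\mathbb E[T]$.

### 3.1 The Constants

**Lemma 3.2.** *We have $a_k=4\sqrt{1+a_{k-1}}-4-a_{k-1}$. The minimizer $p_k$ in (1) lies in $(0,1)$ and satisfies $g(p_k)=\sqrt{1+a_{k-1}}-1$. Moreover,*
$$k/2+1\le R_k\le k/2+13/12 .$$

*Proof.* Put $a=a_{k-1}\in(0,1]$, $z=\sqrt{1+a}$ and $u=2-p$. The expression in (1) equals $4/u+z^2u-4-a$, which is smallest at $u=2/z$. This gives $g(p_k)=z-1$ and $a_k=4z-4-a=(z-1)(3-z)$.

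Since $a=(z-1)(z+1)$,
$$R_k-R_{k-1}=\frac{2}{4-(z-1)^2}\ge\frac12 .$$
This proves the lower bound on $R_k$. It also gives $z-1\le a/2\le 1/(k+1)$. So the increment exceeds $1/2$ by at most $1/(2(2k+1)(2k+3))$, and these terms sum to $1/12$ over $k\ge1$. ∎

### 3.2 The Lower Bound

**Lemma 3.3.** *Let $G$ consist of a default edge of weight $M$ and paths $s,v_i,t$. Suppose $(s,v_i)$ is sure with weight $Mg(p_i)$, and $(v_i,t)$ has weight $0$ and is open with probability $p_i$. Then $C^*=M$.*

*Proof.* The decision to visit $v_i$ for the first time is independent of the status of $(v_i,t)$. The visit costs $Mg(p_i)$, and the agent must pay this again if the edge is blocked. Its expected cost is therefore at least $Mg(p_i)(2-p_i)=Mp_i$.

Summing over $i$, the expected cost of any policy is at least
$$M\cdot\mathbb E[\text{number of open edges }(v_i,t)\text{ found}]+M\cdot\Pr[\text{the default edge is used}].$$
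This is at least $M$, because the agent reaches $t$. The default edge achieves $M$. ∎

Apply the lemma with $M=1$ and the minimizers $p_1,\dots,p_k$. By Lemma 3.2, $g(p_k)<\dots<g(p_1)<1$. The clairvoyant therefore takes path $k$ if it is open, and otherwise faces the same instance with $k-1$ paths. By (1) and induction, $AS=a_k$. Hence $RV=R_k$.

### 3.3 Mild Random Variables

The upper bound needs a class of distributions that is preserved by both compositions.

**Definition 3.4.** A random variable $\Lambda\in[0,1]$ is *$k$-mild* if there is a finitely supported random vector $(P_1,\dots,P_k)\in[0,1]^k$ such that
$$\Pr[\Lambda>\lambda]\ \ge\ \mathbb E\prod_{i:\,P_i\le\lambda}(1-P_i)\qquad\text{for all }\lambda\in[0,1).$$

The constant $1$ is $0$-mild. A $k$-mild variable is $(k+1)$-mild, by appending $P_{k+1}=1$. A finite mixture of $k$-mild distributions is $k$-mild.

**Lemma 3.5.** *Let $\Lambda_1$ be $k_1$-mild and let $\Lambda_2$ be $k_2$-mild.*

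1. *If they are independent, then $\min(\Lambda_1,\Lambda_2)$ is $(k_1+k_2)$-mild.*
2. *Let $0<\rho<1$. Suppose $\Lambda$ is distributed as $\rho\Lambda_1$ with probability $\rho$, and as $\Lambda_2$ otherwise. Then $\Lambda$ is $(k_1+k_2+1)$-mild.*
3. *If $\Lambda$ is $k$-mild, then $\mathbb E[g(\Lambda)]\ge a_k$.*

*Proof.* Let $P$ and $P'$ be independent vectors witnessing the mildness of $\Lambda_1$ and $\Lambda_2$. For part 1, concatenate them.

For part 2, use the vector $(\rho P,\rho,P')$. If $\lambda\ge\rho$, then $\Pr[\Lambda>\lambda]\ge(1-\rho)\Pr[\Lambda_2>\lambda]$, which suffices. If $\lambda<\rho$, then
$$\Pr[\Lambda>\lambda]\ \ge\ \Pr[\Lambda_2>\lambda]\,\big(1-\rho+\rho\Pr[\Lambda_1>\lambda/\rho]\big).$$
For any index set, the function $\rho\mapsto\prod(1-\rho P_i)$ is convex on $[0,1]$. Hence
$$1-\rho+\rho\prod(1-P_i)\ge\prod(1-\rho P_i).$$
Apply this to the indices with $\rho P_i\le\lambda$ and take expectations.

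For part 3, fix a vector with $P_1\le\dots\le P_k$. Toss independent coins with these success probabilities. Let $X$ be the smallest $P_i$ whose coin succeeds, or $1$ if none does. Then $\Pr[X>\lambda]$ is the product in Definition 3.4. Conditioning on the first coin and using induction,
$$\mathbb E[g(X)]\ge P_1g(P_1)+(1-P_1)a_{k-1}\ge a_k .$$
The variable $\Lambda$ stochastically dominates a mixture of such variables $X$, and $g$ is increasing. ∎

### 3.4 Schedules

We now work with a two-terminal graph that may be part of a larger one. It need not contain a sure path. Here $D\in[0,\infty]$ denotes its open distance from source to sink.

A *demand* is a nondecreasing, right-continuous function $f:[0,\infty)\to[0,1]$ with finitely many values. We write $F(\tau)=\int_0^\tau f$. Informally, $f(\tau)$ is the probability that an agent reaching the sink at clock time $\tau$ will continue to $t$ and not have to come back. The clock is only an accounting device.

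**Definition 3.6.** A *schedule* for $f$ is a deterministic rule that makes finitely many *trips* from the source.

- Each trip has a time $\tau$ with $f(\tau)>0$. The times are nondecreasing. Whether there is a next trip, and its time, are determined by the statuses read so far.
- On a trip the agent walks along open edges and reads edges incident to its position.
- A trip either ends at the source or *arrives* at the sink. An arriving trip names a source-to-sink path known to be open, called its *route*, and ends the schedule.
- The *charge* of a trip is the length walked, plus $1-f(\tau)$ times the length of its route if it arrives.

Let $T$ be the time of arrival, with $T=\infty$ if there is none. When $T>\tau$, the *history at $\tau$* is the record of all trips with times at most $\tau$. Given any record, the unread edges remain independent with their original probabilities. We write $k(H)$ for the number of uncertain edges not read in a history $H$.

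**Lemma 3.7.** *For every two-terminal series-parallel graph with independent edges and every demand $f$, there are a schedule and random variables $\Lambda_\tau\in[0,1]$ with the properties below. In each realization, $\Lambda_\tau$ is a step function of $\tau\in[0,T)$.*

**(A)** *Given the record of the earlier trips, a trip with time $\tau$ has expected charge at most $F(\tau)$ times its probability of arriving.*

**(B)** *In every realization, $D\ge\int_0^T g\big(f(\tau)\Lambda_\tau\big)\,d\tau$.*

**(C)** *Given any history $H$ at $\tau$, the variable $\Lambda_\tau$ is $k(H)$-mild.*

*Proof.* We use induction on the number of edges, for all edge probabilities and all demands at once.

**A single edge.** Let its weight be $\ell$. Set $\Lambda_\tau=1$, so (C) holds. If $f\equiv0$, make no trips.

Otherwise let $\tau_0$ be the least time with $f(\tau_0)>0$ and $\int_0^{\tau_0}g(f)\ge\ell$. The integral then equals $\ell$. Make one trip, at time $\tau_0$: read the edge, and cross it if it is open.

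The charge is $(2-f(\tau_0))\ell$ on arrival and $0$ otherwise. Since $f$ is nondecreasing,
$$F(\tau_0)=\int_0^{\tau_0}(2-f)\,g(f)\ \ge\ (2-f(\tau_0))\,\ell ,$$
which is (A). Property (B) is an equality if the edge is open, and $D=\infty$ if it is blocked.

**Parallel composition.** Take schedules for $G_1$ and $G_2$, both with demand $f$. Interleave their trips in order of time, breaking ties in favor of $G_1$, and stop at the first arrival. Then $T=\min(T_1,T_2)$. Set $\Lambda_\tau=\min(\Lambda^1_\tau,\Lambda^2_\tau)$.

The two schedules read disjoint sets of independent edges. So (A) is inherited, and (C) follows from Lemma 3.5(1). For (B), note that $D=D_i$ for some $i$, while $T\le T_i$ and $\Lambda_\tau\le\Lambda^i_\tau$.

**Series composition.** Let $G_1$ join the source to a vertex $z$, and let $G_2$ join $z$ to the sink. Fix a schedule $S_2$ for $G_2$ with demand $f$. Its arrival time $T_2$ and its variables $\Lambda^2_\tau$ are functions of the realization of $G_2$. We will execute its trips in order, but possibly late.

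The combined schedule runs in *epochs*. Let $K$ be everything read before the current epoch, and put
$$\rho(\tau)=\Pr[T_2\le\tau\mid K],\qquad f_1=\rho f .$$
Then $f_1$ is a demand. Let $S_1$ be a schedule for $G_1$ with demand $f_1$, in which the edges read in $K$ have probability $0$ or $1$ according to their status. Denote its arrival time by $T_1$ and its variables by $\Lambda^1_\tau$.

Perform the trips of $S_1$. If one of them reaches $z$ at time $\tau$, extend it by running $S_2$ through all its remaining trips with times at most $\tau$. There are two outcomes.

- If $S_2$ arrives, the combined trip arrives. Its route is the concatenation of the two routes.
- Otherwise the agent walks back along the route of $S_1$, and a new epoch starts.

In the new epoch $\rho$ vanishes on $[0,\tau]$, so trip times remain nondecreasing. Every trip of $S_1$ has $\rho(\tau)>0$. Each completed epoch therefore uses at least one trip of $S_2$, and the schedule is finite.

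*Property (A).* Consider a trip at time $\tau$. Let $\alpha$ be its conditional probability of reaching $z$. Given $K$, the edges of $G_2$ are independent of everything $S_1$ reads. So the trip arrives with probability $\alpha\rho(\tau)$.

Suppose $z$ is reached. With probability $1-\rho(\tau)$ the route of $S_1$ is walked back in full. With probability $\rho(\tau)$ it is charged at rate $1-f(\tau)$. Its expected coefficient is thus $1-f_1(\tau)$, exactly as in the charge of $S_1$. By (A) for $S_1$, the expected charge inside $G_1$ is at most
$$\alpha\int_0^\tau\rho f=\alpha\,\mathbb E\big[(F(\tau)-F(T_2))\,\mathbf 1_{T_2\le\tau}\ \big|\ K\big].$$

Executing a trip of $S_2$ late cannot increase its charge, because $1-f$ is nonincreasing. Summing (A) over the executed trips of $S_2$, the expected charge inside $G_2$ is at most
$$\alpha\,\mathbb E\big[F(T_2)\,\mathbf 1_{T_2\le\tau}\ \big|\ K\big].$$
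The two bounds add up to $\alpha\rho(\tau)F(\tau)$, as required.

*Property (B).* For $\tau<T$, take $\rho$ and $\Lambda^1$ from the epoch in progress after all trips with times at most $\tau$. Define
$$\Lambda_\tau=\begin{cases}\Lambda^2_\tau,&\tau<T_2,\\ \rho(\tau)\,\Lambda^1_\tau,&\tau\ge T_2.\end{cases}$$
We have $T\ge T_2$. If $T=T_2$, then (B) follows from $D\ge D_2$.

Otherwise, no epoch starts at a time at least $T_2$. All of $[T_2,T)$ therefore belongs to the last epoch, and $T=T_1$ for that epoch. Hence
$$D=D_2+D_1\ \ge\ \int_0^{T_2}g(f\Lambda^2_\tau)\,d\tau+\int_{T_2}^{T}g(f\rho\,\Lambda^1_\tau)\,d\tau=\int_0^Tg(f\Lambda_\tau)\,d\tau .$$

*Property (C).* Fix a history $H$ at $\tau$. Let $k_1$ and $k_2$ count the unread uncertain edges of $G_1$ and $G_2$. The history consists of $K$ and a history of the current $S_1$.

Given $H$, the variable $\Lambda^1_\tau$ is $k_1$-mild and independent of $G_2$. The event $T_2\le\tau$ has probability $\rho(\tau)$. Given also $T_2>\tau$, the distribution of $\Lambda^2_\tau$ is a mixture over the histories of $S_2$ at $\tau$ that extend its executed trips. It is therefore $k_2$-mild. This settles the cases $\rho(\tau)=0$ and $\rho(\tau)=1$.

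Suppose $0<\rho(\tau)<1$. Until $S_2$ reads a new uncertain edge, it behaves identically in all realizations consistent with $H$. If it could arrive or pass time $\tau$ without such a read, $\rho(\tau)$ would be $0$ or $1$. So every history in the mixture has at most $k_2-1$ unread uncertain edges, and the mixture is $(k_2-1)$-mild. By Lemma 3.5(2), $\Lambda_\tau$ is $(k_1+k_2)$-mild. ∎

### 3.5 The Upper Bound

Apply Lemma 3.7 to the whole instance with $f\equiv1$. By (B), (C) and Lemma 3.5(3),
$$AS\ \ge\ \int_0^\infty\mathbb E\big[g(\Lambda_\tau)\mathbf 1_{T>\tau}\big]\,d\tau\ \ge\ a_k\int_0^\infty\Pr[T>\tau]\,d\tau=a_k\,\mathbb E[T].$$
Since $AS\le M$, the time $T$ is finite in every realization. The schedule is therefore a policy that reaches $t$.

With $f\equiv1$, charges are lengths walked and $F(\tau)=\tau$. Summing (A) over the trips gives $C^*\le\mathbb E[T]\le R_k\,AS$. Together with Section 3.2, this proves Theorem 3.1. ∎

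**Remark.** The theorem also holds for the Expensive-Edges CTP of [15], where an uncertain edge is either cheap or has a fixed detour cost. Such an edge is an uncertain edge in parallel with a sure one, so the graph stays series-parallel. In the example of Section 3.2, detours of cost $2$ are never useful.

## 4 General Graphs

### 4.1 Few Routes

The same constants apply to every graph if we count routes in place of edges.

**Theorem 4.1.** *In any instance, let $Q_0$ be a sure $s$–$t$ path and let $Q_1,\dots,Q_N$ be arbitrary $s$–$t$ paths. Let $D'$ be the length of the shortest open path among them. Then $C^*\le R_N\,\mathbb E[D']$.*

In particular, $RV\le R_N$ if these paths include a shortest path of every realization. Section 3.2 shows that this is tight.

**Proof outline.** The agent either discards the shortest listed path or tries it. A suitable combination of the two resulting bounds reproduces (1).

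*Proof.* We use induction on $N$. If a shortest listed path is sure, then $C^*\le\mathbb E[D']$. This covers $N=0$.

Otherwise let $Q_N$ be shortest, with length $c$ and probability $p<1$ of being open. Let $D''$ be the length of the shortest open path among $Q_0,\dots,Q_{N-1}$. Put
$$a=a_{N-1},\qquad b=R_{N-1}\,\mathbb E[D''\mid Q_N\text{ is not open}].$$
Then $\mathbb E[D']=pc+(1-p)ab$.

Both $D''$ and the indicator that $Q_N$ is not open are nonincreasing in the set of open edges. By induction and Harris's inequality,
$$C^*\le R_{N-1}\,\mathbb E[D'']\le b. \tag{2}$$

Alternatively, the agent can follow $Q_N$ and return to $s$ at its first blocked edge. Given that edge, the statuses are again independent. Applying the induction hypothesis in each case and averaging,
$$C^*\le(2-p)c+(1-p)b. \tag{3}$$

If $g(p)\ge a$, multiplying (3) by $a$ gives $aC^*\le\mathbb E[D']$, and $a\ge a_N$. Otherwise, add $g(p)$ times (3) to $(1-p)(a-g(p))$ times (2). This gives
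$$\big[p\,g(p)+(1-p)a\big]\,C^*\le pc+(1-p)ab=\mathbb E[D'].$$
The bracket is at least $a_N$. ∎

The proof also covers the CTP-PATH-DEP model of [15], with $N$ disjoint paths beside a sure one and arbitrary dependencies inside each path. There, independence between the paths replaces Harris's inequality.

### 4.2 Bounded Stretch

The example of Section 3.2 uses routes of many different lengths. We now show that a linear ratio requires this, on every graph. The tool is the following inequality.

**Theorem 4.2.** *For every instance, every $x\ge0$ and every $\theta\in(0,1)$,*
$$C^*\ \le\ \frac{1+\theta}{1-\theta}\,x+\theta^{-k}\Pr[D>x]\,M .$$

**Proof outline.** The agent runs a depth-first search that makes only moves with failure probability at most $\theta$. Such moves are cheap relative to their chance of success. To bound the probability that the search gives up, we compare it with Dijkstra's algorithm, penalized by a factor $1/\theta$ for each uncertain edge examined.

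*Proof.* A *state* $\sigma$ assigns statuses to some uncertain edges, and the remaining uncertain edges are *unknown*. Let $d_\sigma$ be the distance through edges known to be open.

**The search.** We define a search from a vertex $v$ with budget $r$, recursively in the number of unknown edges.

If $d_\sigma(v,t)\le r$ in the current state $\sigma$, the search walks to $t$ and succeeds. Otherwise, a *move* chooses an unknown edge $e=(u,u')$ with $\ell=d_\sigma(v,u)+w(e)\le r$. It walks to $u$ and reads $e$. If $e$ is open, it crosses and searches from $u'$ with budget $r-\ell$. If $e$ is blocked or that search fails, it walks back to $v$ and the move fails.

A move is *safe* if it fails with probability at most $\theta$. The search makes a safe move, chosen by a fixed rule, and repeats from the new state if the move fails. The search fails when $d_\sigma(v,t)>r$ and no safe move remains. Let $\varphi(\sigma,v,r)$ be its failure probability.

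Put $\kappa=(1+\theta)/(1-\theta)$. By induction, the expected cost of the search is at most $\kappa r$ times its success probability. Indeed, apart from its inner search, a safe move has expected cost at most $(1+\theta)\ell$. This is at most $\kappa\ell$ times the move's success probability. The inner search adds at most $\kappa(r-\ell)$ times that probability. Now sum over the moves and the possible final walk to $t$.

The agent searches from $s$ with budget $x$, and takes the sure path if the search fails. It therefore suffices to prove
$$\varphi(\emptyset,s,x)\le\theta^{-k}\Pr[D>x]. \tag{4}$$

**Explorations.** An *exploration* from $(v,r)$ in state $\sigma$ is a finite decision tree that maintains a set of labels, initially $\{(v,r)\}$. A step selects a label $(y,r')$ and examines an edge $e=(y,y')$ with $w(e)\le r'$. If $e$ is open, it adds the label $(y',r'-w(e))$. Each unknown edge may be examined at most once, and known edges may be examined freely.

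The *score* is $0$ if $t$ receives a label. Otherwise it is $\theta^{-j}$, where $j$ is the number of unknown edges examined. Let $L(\sigma,v,r)$ be the infimum of the expected score over all explorations. It is nonincreasing in $r$.

Dijkstra's algorithm from $s$, cut off at distance $x$, is an exploration. Its score is at most $\theta^{-k}\mathbf 1_{D>x}$. So (4) follows from the next claim.

**Claim.** $L(\sigma,v,r)\ge\varphi(\sigma,v,r)$.

We use induction on the number of unknown edges. If $d_\sigma(v,t)\le r$, then $\varphi=0$, so assume otherwise.

*Case 1: a safe move exists.* Each state $\sigma'$ in which the search ends in failure has fewer unknown edges and satisfies $\varphi(\sigma',v,r)=1$. Conditioned on $\sigma'$, an exploration for $\sigma$ is also an exploration for $\sigma'$. Its score for $\sigma$ is at least its score for $\sigma'$. By induction, its conditional expected score is at least $1$. Summing over these states proves the claim.

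*Case 2: no safe move exists.* We must show that every exploration has expected score at least $1$.

Call a label *initial* if it descends from $(v,r)$ through edges known in $\sigma$ only. An initial label $(u,r')$ has $r'\le r-d_\sigma(v,u)$, so $u\ne t$. Examining an unknown edge from an initial label starts a *branch*. The branch consists of that step and all later steps from labels descending from it. Score each branch by the rule above. The total score is then the product of the branch scores.

For a branch with record $h$, let $V(h)$ be the infimum of its expected final score if it continues alone, as though no other branch had examined anything. The branch may stop, so $V(h)$ is at most its current score.

Consider a further step of the branch. Any unknown edge it examines has not been examined by another branch, and so has the same distribution as when the branch is alone. Hence the step does not decrease $V$ in expectation.

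Now consider a step that starts a branch with $e=(u,u')$. This edge defines a move, and that move is unsafe. Let $\sigma_e$ be $\sigma$ with $e$ open. By induction and the monotonicity of $L$, the expected value of $V$ for the new branch is at least
$$\theta^{-1}\big[\,1-p_e+p_e\,\varphi(\sigma_e,u',r-\ell)\,\big]>1,$$
because the bracket is the failure probability of the move.

The product of $V$ over the branches started so far is therefore a submartingale. It starts at $1$ and ends at most at the total score. This proves the claim and the theorem. ∎

Let $d_0$ be the $s$–$t$ distance when all uncertain edges are open. An instance has *stretch $\gamma$* if $d_0>0$ and every realization satisfies $D\le\gamma d_0$ or $D=M$. For example, this holds when all simple $s$–$t$ paths other than a default edge have positive lengths within a factor $\gamma$ of one another.

**Corollary 4.3.** *Fix $\gamma\ge1$. As $k\to\infty$, the supremum of $RV$ over all instances with stretch $\gamma$ and $k$ uncertain edges is $(2\gamma+o(1))\,k/\ln k$.*

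*Proof.* Take $x=\gamma d_0$. Then $x\le\gamma\,AS$ and $\Pr[D>x]\,M\le AS$. Put $\theta=e^{-\beta}$ with $\beta=(\ln k-2\ln\ln k)/k$. Since $(1+\theta)/(1-\theta)\le1+2/\beta$, Theorem 4.2 gives
$$RV\le\gamma(1+2/\beta)+k/\ln^2k=(2\gamma+o(1))\,k/\ln k .$$

For the lower bound, use Lemma 3.3 with $k'=\lceil k/\sqrt{\ln k}\,\rceil$ paths of length $1$ and $n=k-k'$ paths of length $\gamma$. Take $M=2\gamma n/\ln k-\gamma$. In that lemma, a path of length $c$ is open with probability $2c/(M+c)$.

All long paths are then blocked with probability at most $1/k$. All short paths are blocked with probability at most $e^{-\sqrt{\ln k}/\gamma}$. Thus $AS=1+o(1)$, while $C^*=M$. ∎

## 5 A Common Open Probability

The examples so far tune each edge probability separately. In the experiments of [15], all uncertain edges share one probability. The ratio can still be linear in $k$, even for fair coins.

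**Theorem 5.1.** *There is an absolute constant $A$ with the following property. Let $k\ge2$ and $A\ln k/k\le p<1$, and put $\mu=k(1-p)$. Consider all instances with at most $k$ uncertain edges, each open with probability $p$. The supremum of $RV$ over them lies between $(1+\mu)/A$ and $1+2\mu$. The lower bound is achieved by series-parallel instances.*

**Proof outline.** The upper bound comes from backtracking. For the lower bound we hide $t$ at the root of several trees. In each tree a given leaf is rarely connected to $t$, yet some leaf is connected with constant probability. Sharing edges inside a tree keeps the number of edges small.

**Lemma 5.2.** *For every $K\ge K_0=192/(p(1-p))$ there is a tree rooted at $t$, possibly with parallel edges, that has at most $K$ edges, each open with probability $p$, such that:*

1. *every leaf is connected to $t$ with the same probability $c\le256/((1-p)K)$;*
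2. *some leaf is connected to $t$ with probability at least $1/3$.*

*Proof.* We first build a *link* of $m$ edges whose ends are connected with probability $r\in(1/16,1/4]$.

- If $p>1/4$, use the shortest path of $m$ edges with $p^m\le1/4$. Then $m\le3/(1-p)$.
- If $p\le1/4$, use $m=\lfloor1/(4p)\rfloor$ parallel edges.

For $n\ge1$, form a tree of links of depth $n$. The root has $\lceil r^{-n}/2^{n-1}\rceil$ children, and every other internal vertex has two. Let $N_j$ be the number of vertices at depth $j$. Then $r^{-n}\le N_n\le2r^{-n}$, and the tree has at most $e_n=4mr^{-n}$ edges.

Let $X$ count the leaves connected to $t$. For $j\ge1$, a fraction $1/N_j$ of the ordered pairs of leaves share their ancestor at depth $j$. Therefore
$$\frac{\mathbb E[X^2]}{\mathbb E[X]^2}\le1+\sum_{j=1}^n\frac1{N_jr^j}=1+\frac{1}{N_nr^n}\sum_{j=1}^n(2r)^{n-j}\le3 .$$
By the Cauchy–Schwarz inequality, $\Pr[X>0]\ge1/3$.

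If $p>1/4$, each leaf is connected with probability $c=r^n$. If $p\le1/4$, split each leaf into $m$ leaves, one for each edge of its link. This preserves the event $X>0$ and gives $c=pr^{n-1}$. In both cases $c\,e_n\le16/(1-p)$.

Finally, $e_1\le K_0$ and $e_{n+1}<16e_n$. The largest $n$ with $e_n\le K$ thus has $e_n>K/16$, which gives property 1. ∎

*Proof of Theorem 5.1.* **Upper bound.** The agent repeatedly attempts the shortest path not known to be blocked, reading its edges in order. It returns to $s$ whenever it meets a blocked edge. The final attempt costs $D$.

Suppose an uncertain edge is first read during an attempt of length $c$. Then $c\le D$, and the edge is blocked with probability $1-p$, independently of the history. So the expected waste caused by this edge is at most $2(1-p)AS$. Summing over the edges gives $RV\le1+2\mu$.

**Lower bound.** Since $RV\ge1$, we may assume that $\mu$ exceeds a large absolute constant. Put $I=\lceil\log_{3/2}\mu\rceil$. For $0\le i<I$, take a tree from Lemma 5.2 with
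$$K=\max\{K_0,\ (k/10)(4/5)^i\},$$
and let $c_i$ be its leaf probability. The trees share only $t$, and their edges have weight $0$. Join $s$ to every leaf of tree $i$ by a sure edge of weight $c_i$. Add a default edge of weight $1$. The resulting graph is series-parallel.

There are at most $k/2+IK_0$ uncertain edges. This is at most $k$ when $\mu p\ge384I$. That inequality holds for $p\ge1/2$ because $\mu$ is large. It holds for $p<1/2$ because $\mu p\ge(A/2)\ln k$ and $A$ is large.

The clairvoyant may use the first tree that has a connected leaf. Hence
$$AS\le\sum_{i<I}(2/3)^ic_i+(2/3)^I\le\frac{2560}{\mu}\sum_{i\ge0}(5/6)^i+\frac1\mu=O(1/\mu).$$

It remains to show that $C^*\ge1$. Whenever the agent enters a leaf from $s$, reveal that leaf's whole open component in the trees, together with the blocked edges around it. This only helps the agent.

Suppose no entered leaf has yet been connected to $t$. A new leaf of tree $i$ can then be connected to $t$ only through unrevealed edges. The conditional probability of this is at most $c_i$, which is the price of entering it. So the expected amount paid for entering leaves is at least the probability of entering a connected one. In every other case the agent pays $1$ for the default edge. Thus $C^*\ge1$ and $RV=\Omega(\mu)$. ∎

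## 6 Summary

### 6.1 Contributions

For the undirected CTP with independent edges, we proved the following.

- On series-parallel graphs with $k$ uncertain edges, the largest value of clairvoyance is exactly $R_k$, which lies between $k/2+1$ and $k/2+13/12$.
- On arbitrary graphs it is exactly $R_N$ when $N$ routes and a sure path suffice for the clairvoyant.
- On arbitrary graphs of fixed stretch $\gamma$ it is $(2\gamma+o(1))k/\ln k$.
- On arbitrary graphs with a common open probability $p\ge A\ln k/k$ it is $\Theta(1+k(1-p))$.

### 6.2 Future Work

We have not determined the constant for unrestricted graphs, where the worst case lies between $R_k$ and $2k+1$. We conjecture that it is $R_k$. The proof of Lemma 3.7 relies on all routes of a series composition passing through one vertex, and general graphs have no such vertex. It would also be useful to know whether a polynomial-time policy achieves the guarantee of Theorem 3.1.
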